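# On the Equivalence of Linear Discriminant Analysis and Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis (LDA) projects labeled data onto a subspace that can be computed by least squares (LS) with a ridge penalty. Lee and Kim determined all LS targets for which this works. In this paper, we remove the assumptions that the loss is quadratic and that the penalty is ridge. With $c$ classes, $c-1$ outputs, and at least $c$ features, penalized empirical risk minimization returns the regularized LDA subspace on every data set if and only if, up to a change of output coordinates, it is ridge regression on affinely independent class targets. Neither convexity nor smoothness is assumed, and the bound on the number of features is sharp. For any number of outputs below the data dimension, we also characterize the losses whose optimal value is preserved by the LDA projection. Finally, for every LS target matrix and every projected dimension, we find the exact worst-case fraction of the Fisher criterion that LS retains.

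## Introduction

High-dimensional labeled data are commonly projected onto a few directions before classification. Linear discriminant analysis (LDA) chooses directions along which the class means are far apart relative to the spread of the data (Fukunaga 1990). Regularized LDA (RLDA) adds a multiple of the identity to the scatter matrix to keep this choice well defined (Friedman 1989). Both are eigenvalue problems, but their solutions can also be obtained by least squares (LS) regression on coded labels (Hastie, Tibshirani, and Buja 1994).

This connection has been widened in several steps. Ye (2007) treated one multiclass coding without regularization. Cai, He, and Han (2008), Sun, Ceran, and Ye (2010), and Zhang et al. (2010) treated the regularized case. Lee and Kim (2015) then found all target matrices for which regularized LS (RLS) spans the RLDA subspace. Later, Nie et al. (2022) studied general and data-dependent class indicators, and Bing, Li, and Wegkamp (2024) gave an explicit matrix linking regression coefficients to discriminant directions. For smaller projected dimensions, reduced-rank regression on normalized labels is known to give the LDA subspace (De la Torre 2012; Cai et al. 2013).

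However, all of these results take the square loss as given. Other convex losses recover the LS direction under assumptions on the distribution of the features (Li and Duan 1989). In an asymptotic two-class factor model, Mai and Liao (2024) found that only the square loss is insensitive to non-Gaussian factors. To our knowledge, it has remained open which losses and penalties reproduce RLDA on all data.

In this paper, we address this question for empirical risk minimization (ERM). Our main result, Theorem 2, shows that the equivalence forces the square loss and the ridge penalty, in addition to the form of the targets found by Lee and Kim. It rests on Theorem 1, which identifies the losses for which nothing is lost by projecting onto the RLDA subspace. Theorem 3 returns to LS and replaces the yes-or-no criterion of Lee and Kim with an exact approximation ratio. Our question is analogous to that of Argyriou, Micchelli, and Pontil (2009), who characterized the penalties that admit a representer theorem. The vanishing-penalty limit in Lemma 1 is similar to a step in their work.

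## Background

### Notation

The data matrix is $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, and $L\in\mathbb R^{c\times n}$ is the one-hot label matrix of $c\ge2$ nonempty classes. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. Table 1 lists the other symbols.

Table 1: Notations.

| Symbol | Description |
|---|---|
| $r$ | $c-1$ |
| $q$, $p$ | Number of outputs, projected dimension |
| $n_k$, $\pi_k$ | Size and proportion of class $k$ |
| $m_k$, $m$ | Class mean, total mean |
| $C$, $X_C$ | $I-\frac1n\mathbf 1\mathbf 1^T$, $XC$ |
| $C_B$ | Orthogonal projector onto $\operatorname{ran}(CL^T)$ |
| $e_j$, $O$, $(\cdot)^+$ | Standard basis vector, zero matrix, pseudoinverse |

### Linear Discriminant Analysis

Let $S_T=XCX^T$, $S_B=XC_BX^T$, and $S_{T,\gamma}=S_T+\gamma I$, where $\gamma\ge0$ is fixed. We always require $S_{T,\gamma}$ to be nonsingular. RLDA maximizes the Fisher criterion

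$$J(W)=\operatorname{tr}\big((W^TS_{T,\gamma}W)^{-1}W^TS_BW\big),$$

which depends only on $\operatorname{ran}(W)$. For a rank-deficient $W$, we evaluate it at a basis of the range, with $J(O)=0$. Its maximum $J_p^*$ over subspaces of dimension at most $p$ is the sum of the $p$ largest eigenvalues of $S_{T,\gamma}^{-1}S_B$. The eigenvectors with positive eigenvalues span the RLDA subspace

$$\mathcal L=S_{T,\gamma}^{-1}\operatorname{span}\{m_1-m,\dots,m_c-m\}.$$

### Least Squares

Given a target matrix $Y$, RLS minimizes $\|X_C^TW-Y^T\|^2+\gamma\|W\|^2$. Centering $X$ has the same effect on $W$ as fitting an unpenalized intercept. The solution is

$$W_{RLS}=S_{T,\gamma}^{-1}X_CY^T.$$

If $Y=ZL$ with $Z=[z_1,\dots,z_c]$, then $X_CY^T=\sum_kn_k(m_k-m)z_k^T$. Hence $\operatorname{ran}(W_{RLS})\subseteq\mathcal L$, with equality when the $z_k$ are affinely independent. Such a $Z$ is said to have *centered rank* $c-1$. The main theorem of Lee and Kim (2015, Theorem 2) states that, for $d\ge\max\{c-1,2\}$, these are exactly the target matrices that give equality on all data.

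We fix reference targets $y_1,\dots,y_c\in\mathbb R^r$ with

$$\sum_k\pi_ky_k=0,\qquad \sum_k\pi_ky_ky_k^T=I.$$

They are obtained by centering and whitening any $c$ affinely independent points.

### Empirical Risk Minimization

Each sample carries a *tag* $t$, taken from an arbitrary set, which determines its class $k(t)$. The tag may be the class itself. It may also hold further information, such as a weight or an individual target.

Fix positive rational class proportions $\pi_1,\dots,\pi_c$. A *data set* is a finite list of pairs $(x_i,t_i)$ with these proportions and with $S_{T,\gamma}$ nonsingular. ERM minimizes

$$F(W,b)=\sum_{i=1}^nf_{t_i}(W^Tx_i+b)+\Omega(W),\qquad W\in\mathbb R^{d\times q},\ b\in\mathbb R^q. \tag{1}$$

We assume only the following:

- Each loss $f_t:\mathbb R^q\to[0,\infty)$ is lower semicontinuous and bounded on bounded sets.
- The penalty $\Omega:\mathbb R^{d\times q}\to[0,\infty)$ satisfies $\Omega(O)=0$.

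The losses and the penalty may depend on the $\pi_k$ and on $\gamma$, but not on the data set.

We call ERM *equivalent* to RLDA in dimension $d$ if, on every data set in $\mathbb R^d$, a minimizer exists and every minimizer has $\operatorname{ran}(W)=\mathcal L$. We call RLDA *lossless* for $(f,\Omega)$ in dimension $d$ if, on every such data set, the constraint $\operatorname{ran}(W)\subseteq\mathcal L$ leaves the infimum of (1) unchanged. Equivalence implies losslessness. Losslessness does not require minimizers to exist.

## Theoretical Analysis

In this section, we first reduce the problem to the ridge penalty. We then show that losslessness yields a single dual solution shared by a large family of data sets. This dual solution determines the loss, and the loss determines the penalty.

### Reduction of the Penalty and the Dimension

**Lemma 1.** *If RLDA with parameter $\gamma$ is lossless for $(f,\Omega)$ in dimension $d$, then RLDA with parameter $0$ is lossless for $(f,0)$ in dimension $d$.*

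*Proof.* Take a data set with $S_T$ nonsingular, and let $F_0$ be its unpenalized objective. For parameter $0$, a nonsingular map $x\mapsto Ax$ sends $\mathcal L$ to $A^{-T}\mathcal L$ and preserves both the constrained and the unconstrained infimum of $F_0$. We may therefore assume $S_T=I$.

Repeat every sample $j$ times. The regularized scatter matrix becomes $(j+\gamma)I$, so the new RLDA subspace equals the original unregularized one. The new objective is $j(F_0+\Omega/j)$. On any nonempty set of parameters, $\inf(F_0+\Omega/j)\to\inf F_0$ as $j\to\infty$. Apply this with and without the constraint. □

From here through Theorem 1, let $\Omega(W)=\gamma\|W\|^2$ with $\gamma\ge0$. Replacing $x_i$ with $\sqrt n\,x_i$ and $W$ with $W/\sqrt n$, and dividing by $n$, turns (1) into

$$\mathbb E f_t(W^Tx+b)+\gamma\|W\|^2, \tag{2}$$

where $\mathbb E$ is the sample average. The matrix $S_{T,\gamma}$ becomes $\Sigma=\operatorname{Cov}(x)+\gamma I$, and $\mathcal L$ is unchanged. We can thus treat data sets as distributions. Below, every *distribution* has finite support, rational probabilities, and class proportions $\pi_k$.

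Write $y=y_{k(t)}$. The pair $(W_0,b_0)$ solves RLS for the reference targets if and only if the residual $a=W_0^Tx+b_0-y$ satisfies the normal equations

$$\mathbb Ea=0,\qquad \mathbb E[xa^T]=-\gamma W_0. \tag{3}$$

In that case $\mathcal L=\operatorname{ran}(W_0)$.

**Lemma 2.** *If RLDA is lossless for (2) in one dimension $d>q$, then it is lossless in every dimension.*

*Proof.* Given data in dimension $d'<d$, append an independent vector that is uniform on $\{\pm e_j\}\subset\mathbb R^{d-d'}$. The RLDA subspace becomes $\mathcal L\times\{0\}$. The constrained infimum is unchanged, and the unconstrained infimum cannot increase. Hence losslessness holds in dimension $d'$.

Now take data in any dimension. Let $\nu(\mathcal V)$ be the infimum of (2) subject to $\operatorname{ran}(W)\subseteq\mathcal V$. Let $P_{\mathcal V}$ be the projection onto $\mathcal V$ that is orthogonal for the inner product $v^T\Sigma w$.

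If $U^TU=I$ and $\operatorname{ran}(U)=\mathcal V$, then $\nu(\mathcal V)$ is the optimal value for the data $U^Tx$. The matrix $U$ maps the RLDA subspace of these data onto $U(U^T\Sigma U)^{-1}U^T\Sigma\mathcal L=P_{\mathcal V}\mathcal L$. Therefore

$$\nu(\mathcal V)=\nu(P_{\mathcal V}\mathcal L)\qquad\text{whenever }\dim\mathcal V\le q+1. \tag{4}$$

In the rest of the proof, orthogonality refers to $\Sigma$. Given $W$, the spectral theorem provides an orthonormal basis $w_1,\dots,w_j$ of $\operatorname{ran}(W)$, with $j\le q$, whose projections $\ell_i=P_{\mathcal L}w_i$ are mutually orthogonal. The vectors $v_i=w_i-\ell_i$ are then orthogonal to each other and to $\mathcal L$. Put

$$\mathcal V_i=\operatorname{span}\{\ell_1,\dots,\ell_i,w_{i+1},\dots,w_j\}.$$

The space $\mathcal V=\mathcal V_i+\operatorname{span}\{v_i\}$ contains $\mathcal V_{i-1}$ and has dimension at most $q+1$. Since $v_i$ is orthogonal to both $\mathcal V_i$ and $\mathcal L$, we have $P_{\mathcal V}\mathcal L\subseteq\mathcal V_i$. By (4), $\nu(\mathcal V_{i-1})\ge\nu(\mathcal V)\ge\nu(\mathcal V_i)$. As $\mathcal V_0=\operatorname{ran}(W)$ and $\mathcal V_j\subseteq\mathcal L$, it follows that $\nu(\operatorname{ran}(W))\ge\nu(\mathcal L)$. □

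### A Common Dual Solution

We describe data sets by their RLS fitted values $\xi$, because the normal equations then become linear conditions on the distribution. For a distribution $\mu$ of pairs $(\xi,t)$ with $\xi\in\mathbb R^r$, let

$$a=\xi-y,\qquad K=-\mathbb E[\xi a^T].$$

We call $\mu$ *admissible* if:

- $\mathbb E\xi=0$, $\mathbb E[\xi\xi^T]\succ O$, and $\mathbb E[aa^T]\succ O$;
- $K=O$ when $\gamma=0$, and $K$ is symmetric positive definite when $\gamma>0$.

The average of finitely many admissible distributions is admissible.

**Lemma 3.** *Every finite set of pairs $(\xi,t)$ lies in the support of an admissible distribution.*

*Proof.* By averaging, it suffices to treat one pair $(\xi_0,t_0)$. Choose one tag per class, including $t_0$. Let $\tau=1/4$ if $\gamma=0$ and $\tau=1/8$ otherwise. Put $\zeta_0=\xi_0-y_{k(t_0)}/2$, and choose a rational $\eta\in(0,1)$ with $D=\tau I-\eta\zeta_0\zeta_0^T\succ O$.

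Let $\zeta$ be independent of $t$. It takes the values $\pm\zeta_0$ with probability $\eta/2$ each, and the values $\pm\sqrt{r/(1-\eta)}\,D^{1/2}e_j$ with probability $(1-\eta)/(2r)$ each. Then $\mathbb E\zeta=0$ and $\mathbb E[\zeta\zeta^T]=\tau I$. For $\xi=y/2+\zeta$, we obtain $\mathbb E[\xi\xi^T]=\mathbb E[aa^T]=(1/4+\tau)I$ and $K=(1/4-\tau)I$. □

Let $f_t^*(v)=\sup_w\{\langle v,w\rangle-f_t(w)\}$ be the Fenchel conjugate. It is convex and lower semicontinuous even when $f_t$ is not convex (Rockafellar 1970). For an affine map $\sigma(\xi)=N\xi+b$ from $\mathbb R^r$ to $\mathbb R^q$ and a matrix $M\in\mathbb R^{q\times r}$, define

$$\delta(\xi,t)=f_t(\sigma(\xi))+f_t^*(2Ma)-2\langle Ma,\sigma(\xi)\rangle\ge0,$$

$$\Gamma_\mu(\sigma,M)=\mathbb E\,\delta(\xi,t)+\operatorname{tr}\big((N-M)K(N-M)^T\big). \tag{5}$$

On admissible distributions, $\Gamma_\mu$ is nonnegative and linear in $\mu$. Since $\mathbb E\langle Ma,\sigma(\xi)\rangle=-\operatorname{tr}(NKM^T)$, it also splits as

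$$\Gamma_\mu=\Big[\mathbb Ef_t(\sigma(\xi))+\operatorname{tr}(NKN^T)\Big]+\Big[\mathbb Ef_t^*(2Ma)+\operatorname{tr}(MKM^T)\Big]. \tag{6}$$

**Lemma 4.** *If RLDA is lossless for (2) in every dimension, then there is one matrix $M$ such that $\inf_\sigma\Gamma_\mu(\sigma,M)=0$ for all admissible $\mu$.*

*Proof.* First fix $\mu$. Let $W_0=I$ if $\gamma=0$ and $W_0=(K/\gamma)^{1/2}$ otherwise, and put $x=W_0^{-1}\xi$. Then $(x,t)$ is a data set in $\mathbb R^r$, the pair $(W_0,0)$ satisfies (3), and $K=\gamma W_0^TW_0$. Let $\nu$ be the infimum of (2) on this data set. The substitution $W=W_0N^T$ shows that $\nu$ is also the infimum of the first bracket in (6).

For $\Lambda\in\mathbb R^{q\times r}$, define

$$\varphi(\Lambda)=\inf\big\{\mathbb Ef_t(u)+\gamma\|W\|^2:\ \mathbb E[(u-W^Tx)a^T]=\Lambda\big\}.$$

The infimum is over $W\in\mathbb R^{r\times q}$ and over all distributions of $(x,t,u)$, with $u\in\mathbb R^q$, that have the given marginal on $(x,t)$.

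The function $\varphi$ is nonnegative. The choice $W=O$, $u=\Lambda\,\mathbb E[aa^T]^{-1}a$ shows that it is finite and locally bounded. Averaging two feasible distributions and their matrices $W$ shows that it is midpoint convex. A locally bounded midpoint convex function is convex (Jensen 1906). Hence $\varphi$ has a subgradient at $O$, which we write as $2M$.

We claim that $\varphi(O)\ge\nu$. Take a feasible choice for $\Lambda=O$ and put $v=u-W^Tx$, so that $\mathbb E[va^T]=O$.

- If $\gamma>0$, consider the features $(x,\theta v)$ with $\theta>0$. The stacked matrix $(W_0;O)$ with zero intercept satisfies (3), so the RLDA subspace is $\mathbb R^r\times\{0\}$. By losslessness, the optimal value is still $\nu$. The matrix $(W;I/\theta)$ produces the output $u$, and so $\mathbb Ef_t(u)+\gamma\|W\|^2+\gamma q/\theta^2\ge\nu$. Let $\theta\to\infty$.
- If $\gamma=0$, append to $x$ a maximal set of coordinates of $v$ that keeps the covariance nonsingular. For the same reason, the optimal value remains $\nu$. On the support, $u$ is an affine function of the enlarged features, so $\mathbb Ef_t(u)\ge\nu$.

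This proves the claim, and thus $\varphi(\Lambda)-2\langle M,\Lambda\rangle\ge\nu$ for all $\Lambda$. By (3), for every $W$ and every function $u$ of $(x,t)$,

$$\mathbb E\big[f_t(u)-2\langle Ma,u\rangle\big]+\gamma\|W\|^2-2\gamma\langle W,W_0M^T\rangle\ge\nu.$$

Set $W=W_0M^T$ and take the infimum over $u$ at each support point. This shows that the second bracket in (6) is at most $-\nu$. Hence $\inf_\sigma\Gamma_\mu(\sigma,M)=0$.

Let $\mathcal M(\mu)$ be the nonempty set of all $M$ with this property. It is a sublevel set of the second bracket, so it is closed. It is bounded because $f_t^*(v)\ge\|v\|-\sup_{\|w\|\le1}f_t(w)$ and $M\mapsto\mathbb E\|Ma\|$ is a norm.

If $\bar\mu$ is the average of $\mu_1,\dots,\mu_j$, then $0\le\Gamma_{\mu_i}\le j\,\Gamma_{\bar\mu}$. Therefore $\mathcal M(\bar\mu)\subseteq\bigcap_i\mathcal M(\mu_i)$. The compact sets $\mathcal M(\mu)$ thus have the finite intersection property, and they have a common element. □

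### Solution Subspace Equivalence of RLDA and ERM

A loss may have auxiliary outputs that can always be tuned away. The following definition accounts for them.

**Definition.** The loss $f$ is a *lifted square loss of order $s$*, where $0\le s\le r$, if there are $B\in\mathbb R^{s\times q}$, points $z_1,\dots,z_c$ that affinely span $\mathbb R^s$, and constants $\kappa_t$ such that $g_t(u)=\|u-z_{k(t)}\|^2+\kappa_t$ satisfies:

- **(L1)** $f_t(w)\ge g_t(Bw)$ for all $w$ and $t$.
- **(L2)** For every finite set of pairs $(u,t)$ and every $\varepsilon>0$, there are $N$ and $b$ with $f_t(Nu+b)\le g_t(u)+\varepsilon$ on that set.

The lifting is *isometric* if, in addition, $BB^T=I$ and $N$ can be chosen with $\|N\|_2\le1+\varepsilon$.

If the finite set contains a pair $(z_k,t)$ with $k(t)=k$ for each class $k$, then the two conditions give

$$\|B(Nz_k+b)-z_k\|^2\le\varepsilon,\qquad k=1,\dots,c. \tag{7}$$

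In particular, $\operatorname{ran}(B)$ contains every $z_k$, so $B$ has rank $s$.

**Theorem 1.** *Let $d>q$ and $\Omega(W)=\gamma\|W\|^2$ with $\gamma\ge0$. Then RLDA is lossless in dimension $d$ if and only if $f$ is a lifted square loss, with an isometric lifting when $\gamma>0$.*

*Proof.* Suppose that such a lifting exists. Let $F_g$ be the objective (2) with loss $g$, and let $(V,b_0)$ minimize it. By (L1),

$$\mathbb Ef_t(W^Tx+b)+\gamma\|W\|^2\ \ge\ F_g(WB^T,Bb)+\gamma\big(\|W\|^2-\|WB^T\|^2\big)\ \ge\ \min F_g. \tag{8}$$

Apply (L2) to the fitted values $V^Tx+b_0$. Then $W=VN^T$, with intercept $Nb_0+b$, has objective at most $\min F_g+O(\varepsilon)$. Its range lies in $\operatorname{ran}(V)\subseteq\mathcal L$. Thus RLDA is lossless.

Conversely, suppose that RLDA is lossless, and take $M$ from Lemmas 2 and 4. Let $\mathcal P$ be a finite set of pairs $(\xi,t)$, and let $0<\varepsilon\le1$. By Lemma 3 and (5), there is an affine map $\sigma=\sigma_{\mathcal P,\varepsilon}$ with $\delta\le\varepsilon$ on $\mathcal P$. If $\gamma>0$, then $K\succ O$, so we can also require its linear part to satisfy $\|N-M\|\le\varepsilon$.

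In particular, the convex function $\psi_t(a)=f_t^*(2Ma)$ is finite everywhere. For $(\xi,t)\in\mathcal P$, $a=\xi-y_{k(t)}$, and any $a'$,

$$\psi_t(a')\ge2\langle Ma',\sigma(\xi)\rangle-f_t(\sigma(\xi))\ge\psi_t(a)+2\langle a'-a,M^T\sigma(\xi)\rangle-\varepsilon. \tag{9}$$

Letting $a'-a$ range over unit vectors bounds $M^T\sigma(\xi)$ by a constant that depends only on $(\xi,t)$. Thus, once $\mathcal P$ contains $r+1$ fixed pairs with affinely independent $\xi$, the affine maps $M^T\sigma$ lie in a compact set. As $\mathcal P$ increases and $\varepsilon\to0$, pass to a subnet along which they converge to a map $\xi\mapsto Q\xi+\beta$.

Write $k=k(t)$. By (9), $2(Q(a+y_k)+\beta)$ is a subgradient of $\psi_t$ at every $a$, for every $t$. A continuous selection of subgradients is a gradient. Hence $Q$ is symmetric positive semidefinite, and for some constants $\kappa_t$,

$$\psi_t(a)=a^TQa+2\langle a,Qy_k+\beta\rangle-\kappa_t.$$

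Factor $Q=R^TR$, where $R\in\mathbb R^{s\times r}$ has rank $s$. The definition of $\psi_t$ gives

$$f_t(w)\ge\kappa_t+2\langle a,M^Tw-\beta-Qy_k\rangle-\|Ra\|^2\qquad\text{for all }a,w. \tag{10}$$

Letting $a$ range over $\operatorname{null}(R)$ shows that $M^Tw-\beta\in\operatorname{ran}(R^T)$ for all $w$. So $M^T=R^TB$ and $\beta=R^T\beta'$ for some $B$ and $\beta'$. The points $z_k=Ry_k+\beta'$ affinely span $\mathbb R^s$, and maximizing (10) over $a$ gives (L1).

For (L2), given $(u,t)$, put $\xi=R^+(u-\beta')$, so that $Ra=u-z_k$. Along the subnet,

$$f_t(\sigma(\xi))=\delta(\xi,t)+2\langle a,M^T\sigma(\xi)\rangle-\psi_t(a)\ \longrightarrow\ a^TQa+\kappa_t=g_t(u).$$

The affine maps $u\mapsto\sigma(R^+(u-\beta'))$ therefore establish (L2).

If $\gamma>0$, then $N\to M$. Hence $R^TR=Q=M^TM=R^TBB^TR$, which gives $BB^T=I$. The linear parts $NR^+$ of the maps used for (L2) converge to $MR^+=B^T$. The lifting is thus isometric. □

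To pass from losslessness to equivalence, we need data with prescribed moments. We now return to the form (1).

**Lemma 5.** *Let $A\in\mathbb R^{d\times r}$ and $S_0\succ O$. For every sufficiently long list of tags with proportions $\pi_k$, there are features with $S_T=S_0$ and $\sum_i(x_i-m)y_{k(t_i)}^T=A$.*

*Proof.* Place all samples of class $k$ at $Ay_k/n$. The second identity holds, and $S_B=AA^T/n\prec S_0$ for large $n$. Now displace $2d$ samples of the first class by the vectors $\pm(S_0-S_B)^{1/2}e_j/\sqrt2$. The class means are unchanged, and $S_T$ becomes $S_0$. □

**Theorem 2.** *Let $\gamma\ge0$ and $d>q$.*

*(a) For any $q$ and any penalty, if ERM is equivalent to RLDA in dimension $d$, then $f$ is a lifted square loss of order $c-1$.*

*(b) For $q=c-1$, ERM is equivalent to RLDA in dimension $d$ if and only if*

$$f_t(w)=\|Bw-z_{k(t)}\|^2+\kappa_t\qquad\text{and}\qquad\Omega(W)=\gamma\|WB^T\|^2$$

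*for a nonsingular $B$, constants $\kappa_t$, and a matrix $Z=[z_1,\dots,z_c]$ of centered rank $c-1$.*

*(c) For any $q$, and $\Omega(W)=\gamma\|W\|^2$ with $\gamma>0$, ERM is equivalent to RLDA in dimension $d$ if and only if there is one $Z\in\mathbb R^{q\times c}$ of centered rank $c-1$ with the following property. On every data set in $\mathbb R^d$, minimizers exist, and each has $W=W_{RLS}$ for $Y=ZL$.*

*Proof.* (a) By Lemma 1 and Theorem 1, $f$ is a lifted square loss of some order $s$. Since the $y_k$ are affinely independent, $z_k=Ry_k+\bar z$ for some $R\in\mathbb R^{s\times r}$, where $\bar z=\sum_k\pi_kz_k$.

Suppose that $s<r$, and choose $A\ne O$ with $AR^T=O$. Lemma 5 gives two data sets with the same tags, the first with moment matrix $O$ and the second with moment matrix $A$.

On the first, $\mathcal L=\{0\}$, so some $(O,b_0)$ is a minimizer. Thus $b_0$ minimizes $\sum_if_{t_i}(b)$. Applying (L2) to the pairs $(\bar z,t_i)$ gives $\sum_if_{t_i}(b_0)\le\sum_ig_{t_i}(\bar z)$.

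On the second, the features are uncorrelated with the targets $z_{k(t_i)}$, so the best unpenalized LS fit is the constant $\bar z$. By (L1) and $\Omega\ge0=\Omega(O)$, all $(W,b)$ satisfy

$$F(W,b)\ge\sum_ig_{t_i}(\bar z)\ge F(O,b_0).$$

Hence $(O,b_0)$ is a minimizer, although $\mathcal L=S_{T,\gamma}^{-1}\operatorname{ran}(A)\ne\{0\}$. This contradiction shows that $s=r$.

(b) If $f$ and $\Omega$ have the stated form, then ERM is RLS in the variables $(WB^T,Bb)$, and $\operatorname{ran}(W)=\operatorname{ran}(WB^T)=\mathcal L$.

Conversely, assume equivalence. By (a), $s=r=q$. Hence $B$ is nonsingular and $Z$ has centered rank $c-1$. After the same change of variables, we may assume $B=I$.

We first determine the loss. Fix $(w,t)$, and apply (L2) to this pair together with the pairs used in (7). By (7) and affine independence, the resulting affine maps tend to the identity as $\varepsilon\to0$. Lower semicontinuity gives $f_t(w)\le g_t(w)$. Together with (L1), this shows $f_t=g_t$.

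We next determine the penalty. Put $\Delta(W)=\Omega(W)-\gamma\|W\|^2$ and $\|V\|_S^2=\operatorname{tr}(V^TSV)$. After the intercept is eliminated, the objective at a matrix $V$ is, up to a constant,

$$\|V-W_*\|_S^2+\Delta(V), \tag{11}$$

where $S=S_{T,\gamma}$ and $W_*$ is the RLS solution for $Y=ZL$. Also $\mathcal L=\operatorname{ran}(W_*)$. Every pair $(W_*,S)$ with $S\succ\gamma I$ occurs, by Lemma 5 with $S_0=S-\gamma I$ and $A=SW_*R^{-T}$.

Let $W$ minimize (11). For $S'\succ S$, put $W_*'=W+S'^{-1}S(W_*-W)$. As functions of $V$,

$$\|V-W_*'\|_{S'}^2=\|V-W_*\|_S^2+\|V-W\|_{S'-S}^2+\text{const}.$$

So $W$ is also a minimizer for $(W_*',S')$, and equivalence gives $\operatorname{ran}(W_*')=\operatorname{ran}(W)$. Consequently, every column $v$ of $S(W_*-W)$ satisfies $S'^{-1}v\in\operatorname{ran}(W)$ for all $S'\succ S$.

The matrices $S'^{-1}$ form an open set of symmetric matrices. If $v\ne0$, the vectors $S'^{-1}v$ therefore fill an open subset of $\mathbb R^d$. This is impossible because $\operatorname{rank}(W)\le q<d$. Hence $W=W_*$.

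Taking $S=(\gamma+1)I$, we conclude that $\Delta(W_*)\le\Delta(V)+(\gamma+1)\|V-W_*\|^2$ for all $V$ and $W_*$. Exchanging the two matrices shows that $\Delta$ has derivative zero everywhere. Thus $\Delta\equiv\Delta(O)=0$.

(c) The condition is sufficient because $\operatorname{ran}(W_{RLS})=\mathcal L$. Conversely, equivalence and Theorem 1 give an isometric lifting of some order $s$. Every minimizer attains equality throughout (8). Hence $WB^T=V$ and $W=WB^TB=VB$. This is the RLS solution for $Z=B^T[z_1,\dots,z_c]$, which does not depend on the data.

By (a), $d>q\ge r$, so Lemma 5 provides data with $\dim\mathcal L=r$. Since $\operatorname{rank}(VB)\le s$, we must have $s=r$. Thus $Z$ has centered rank $c-1$. □

Part (b) recovers the condition $Y=ZL$ of Lee and Kim, since the loss can depend on the tag only through the class, up to an additive constant. The square loss and the ridge penalty, which are hypotheses in their theorem, are now conclusions. One vector of class proportions is enough to force this form, so restricting to balanced data admits no further methods.

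Unlike their theorem, Theorem 2 uses data sets of unbounded size. This cannot be avoided. For fixed $n$, the RLS fitted values lie in a bounded set, and raising the loss outside that set changes no minimizer.

### Rank-Constrained RLS and the Projected Dimension

We now fix one label matrix $L$ and allow any target matrix $Y$ with $n$ columns. To obtain $p$ directions, minimize the RLS objective subject to $\operatorname{rank}(W)\le p$. Define

$$\rho_p(Y)=\inf\frac{J(W)}{J_p^*},$$

where the infimum is over data matrices of all dimensions with $S_B\ne O$, and over all minimizers $W$. Let $G=CY^TYC$ and $r_Y=\operatorname{rank}(G)$. The rank constraint is inactive for $p\ge r_Y$.

**Theorem 3.** *Suppose that $\gamma>0$ or $n>2r_Y$. If $\operatorname{ran}(C_B)\not\subseteq\operatorname{ran}(G)$, then $\rho_p(Y)=0$ for all $p\ge1$. Otherwise, let $\lambda_1\ge\dots\ge\lambda_{r_Y}\ge0$ be the $r_Y$ largest eigenvalues of $G^+C_B$. Then, for $1\le p\le r_Y$,*

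$$\rho_p(Y)=\frac{\lambda_{r_Y-p+1}+\dots+\lambda_{r_Y}}{\lambda_1+\dots+\lambda_p}.$$

*Proof.* If the inclusion fails, take $z\in\operatorname{ran}(C_B)\setminus\operatorname{ran}(G)$, and let $v$ be its component orthogonal to $\operatorname{ran}(G)$. Then $\mathbf 1^Tv=0$ and $Yv=0$. Also $C_Bv\ne0$, since $z^Tv=\|v\|^2$. For $X=v^T$, the solution is $W=O$ while $J_p^*>0$.

Suppose that the inclusion holds, and write the claimed ratio as $\alpha/\omega$. Factor $G=\Phi\Phi^T$, where $\Phi$ has $r_Y$ independent columns. Then $C_B=\Phi\Psi\Phi^T$, where $\Psi=\Phi^+C_B(\Phi^+)^T$ has eigenvalues $\lambda_1,\dots,\lambda_{r_Y}$.

Put $S=S_{T,\gamma}$ and $T=S^{-1/2}X_C\Phi$. Up to a constant, the RLS objective is

$$\|S^{1/2}W-S^{-1/2}X_CY^T\|^2.$$

Best low-rank approximations in this norm are truncated singular value decompositions (Eckart and Young 1936). Hence $\operatorname{ran}(S^{1/2}W)$ is spanned by $\min\{p,\operatorname{rank}(T)\}$ leading eigenvectors of $TT^T$.

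Let $H=T^TT=\sum_ih_iv_iv_i^T$, with $h_1\ge h_2\ge\cdots$, be a corresponding spectral decomposition. Since $S^{-1/2}S_BS^{-1/2}=T\Psi T^T$, we have

$$J(W)=\sum_{i\le p}h_i\,v_i^T\Psi v_i,$$

and $J_p^*$ is the sum of the $p$ largest eigenvalues of $\Psi^{1/2}H\Psi^{1/2}$.

Put $D=\sum_{i\le p}(h_i-h_p)v_iv_i^T\succeq O$, so that $H\preceq h_pI+D$. The variational characterization of eigenvalue sums gives

$$J(W)\ge h_p\alpha+\operatorname{tr}(\Psi D),\qquad J_p^*\le h_p\omega+\operatorname{tr}(\Psi D).$$

As $\alpha\le\omega$, it follows that $J(W)\ge(\alpha/\omega)J_p^*$.

For the reverse bound, let $\Pi$ be the orthogonal projector onto $p$ eigenvectors of $\Psi$ with the smallest eigenvalues. For $\eta>0$, put $A=\varepsilon(I+\eta\Pi)^{1/2}\Phi^+$, with $\varepsilon>0$ so small that $\|A\|_2<1$.

- If $\gamma>0$, take $X=\sqrt\gamma\,(I-AA^T)^{-1/2}A$. Then $S=\gamma(I-AA^T)^{-1}$.
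- If $\gamma=0$, take $X=A+(I-AA^T)^{1/2}U^T$, where $U$ has $r_Y$ orthonormal columns orthogonal to $\mathbf 1$ and to $\operatorname{ran}(G)$. Such a $U$ exists because $n>2r_Y$. Then $S=I$.

In both cases, $X$ is centered and $T=A\Phi$, so $H=\varepsilon^2(I+\eta\Pi)$. Thus $J(W)=\varepsilon^2(1+\eta)\alpha$ and $J_p^*\ge\varepsilon^2\omega$. Let $\eta\to0$. □

For $p<r_Y$, the ratio equals one only when all the $\lambda_i$ are equal. Since exactly $c-1$ of them are positive, we obtain two criteria under the hypothesis of Theorem 3:

- For $p=c-1$, we have $\rho_p(Y)=1$ if and only if $\operatorname{ran}(CY^T)=\operatorname{ran}(CL^T)$. This is the condition of Lee and Kim (2015, Lemma 3).
- For $p<c-1$, we have $\rho_p(Y)=1$ if and only if $CY^TYC$ is a positive multiple of $C_B$. Thus the sufficient condition for their two-stage method (their Theorem 4) is also necessary, up to scale.

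## Examples

**Common losses.** By Theorem 2(a) and (L1), equivalence requires $f_t(\theta w)$ to grow at least quadratically in $\theta$ for every $w$ outside a proper subspace. The hinge, squared hinge, exponential, softmax cross-entropy, and zero-one losses stay bounded along an open cone of directions. The Huber and absolute losses grow linearly. For $d>q$, no penalty makes any of them equivalent to RLDA.

**Sharpness of the dimension.** Theorem 2(b) fails at $d=q=c-1$, for every $c$ and $\gamma$. Use the square loss with the reference targets and

$$\Omega(W)=\gamma\|W\|^2+\max\{0,\tfrac12-\|W-I\|\}.$$

If $\|W_*-I\|\ge1/2$, then $W_*$ is the unique minimizer of (11). Otherwise, every minimizer lies in the closed ball of radius $1/2$ around $I$, because an outside point is improved by moving toward $W_*$. All matrices in this ball are nonsingular. In both cases the range is $\mathcal L$, although the penalty is not quadratic.

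**Auxiliary outputs.** With $q=c$, the convex loss $f_t(u,\theta)=\|u-y_{k(t)}\|^2+\max\{0,\|u\|-\theta\}$ is an isometric lifting. The term involving $\theta$ is removed by a large intercept, whose size depends on the data. This is why (L2) is stated for finite sets.

**Common targets.** Let $\gamma>0$. When $\operatorname{ran}(G)=\operatorname{ran}(C_B)$, the $\lambda_i$ are the reciprocals of the nonzero eigenvalues of $YCY^T$. For one-hot targets and three classes of sizes $n_1=n_2\ge n_3$, these eigenvalues are $n_1$ and $3n_1n_3/n$. Hence $\rho_1(L)=3n_3/n$. If the rare class holds 1% of the samples, the leading LS direction can retain as little as 3% of the optimal Fisher value, even though the full LS subspace is exactly $\mathcal L$.

## Conclusion

We have extended the equivalence theorem for LDA from target matrices to losses and penalties. With $c-1$ outputs and $d\ge c$, ridge regression on affinely independent class targets is, up to output coordinates, the only ERM method that always returns the RLDA subspace. With more outputs and $d>q$, the loss must still be a lifted square loss, and under a positive ridge penalty the solution must be an RLS solution. We have not classified the other penalties in that case. Within LS, the worst-case quality of any target matrix at any projected dimension is an explicit ratio of eigenvalue sums.
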